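# Which Infection Tracking Error Curves Can a Contact Network Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider timely tracking of the infection status of people on a contact network. Undetected infected people infect their neighbors, and people who test positive are isolated until they test negative. Bastopcu and Ulukus introduced this model for two people and observed numerically that more testing reduces infection. We ask which shapes the tracking error can take as a function of the test rate. We first show that, on every finite network, the error equals their formula for independent people multiplied by a factor $\Gamma\ge1$. The prevalence is multiplied by the same factor. Next, we show that $\Gamma$ can have any shape when recovery is slow and outside infections are rare. Take any continuous function $g\ge1$ on a compact interval of positive test rates, and any tolerance. For every sufficiently small recovery rate, there is a finite, possibly disconnected graph with a single contact rate on which $\Gamma$ is within that tolerance of $g$, for all sufficiently small outside infection rates. Thus, more testing can increase both the error and the prevalence by any factor. Finally, with slow recovery, no outside infections and two contact rates, we construct infinite networks of bounded degree on which an outbreak dies out on one prescribed compact set of test rates and can survive on another, disjoint one.

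## I. Introduction

We consider a health care provider who tracks an infection in a population of $n$ people by testing them at random times. The provider's estimate for each person is the latest test result. When people are independent, raising all test rates by a common factor makes the estimates more accurate. When people infect each other and positive tests lead to isolation, the tests also change the process being tracked. One expects this to help further, since infected people then have less time to spread the disease.

Bastopcu and Ulukus [1] found the long-term average tracking error for independent people. They also introduced a dependent model for two people, observed numerically that the time spent infected falls with the test rate, and proposed $n>2$ as a direction for further work. Later studies of binary freshness, such as [2], [3], treat more general sources and estimators, with sources that do not react to being sampled.

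The dependent model is related to the contact process with isolation [4], [5] and to the SIRS process [6]. These processes lack the usual monotone coupling, and [4], [6] analyze them through monotone auxiliary processes. Non-monotone behavior has been studied for epidemic fade-out [7], for competing growth [8], and for the mutation rate of an epidemic [9]. The work closest to ours is [10]. For a different infection model, it builds a graph from copies of a finite block on which the infection survives at one rate and dies out at a higher one. These works exhibit particular failures of monotonicity. We are not aware of an earlier result that prescribes the whole dependence on the rate.

In this paper, we first show that contacts multiply the tracking error and the prevalence by a common factor $\Gamma\ge1$ (Theorem 1). Our main result is a converse. For sufficiently slow recovery and sufficiently rare outside infections, $\Gamma$ can approximate any continuous function $g\ge1$ on a compact range of test rates (Theorem 2). All people have the same parameters, and all contacts are symmetric and have the same rate. We then use this result to prescribe where outbreaks survive on infinite networks with two contact rates (Theorem 3).

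The mechanism is borrowed from cardiology, where a one-way conduction block can create a wave that circulates around a ring of tissue [11], and a sudden change of width can cause such a block [12]. On a ring of people, one infection starts two waves, which normally meet and extinguish each other. Faster testing can stop one wave at a narrow place and leave the other to circulate. We prove this picture for the Markov model, and design narrow places that respond to one chosen test rate.

## II. System Model

Let $x_i(t)\in\{0,1\}$ be the infection status of person $i$, and let $\hat x_i(t)$ be the latest test result. We name the four values of $(x_i,\hat x_i)$ as
$$S=(0,0),\qquad U=(1,0),\qquad Q=(1,1),\qquad R=(0,1).$$
People are infected from outside at rate $\lambda$ and recover at rate $\mu>0$. They are tested at rate $s>0$ when marked healthy and at rate $c>0$ when marked infected. People marked infected are isolated. Given contact rates $\lambda_{ij}=\lambda_{ji}\ge0$, person $i$ makes the following transitions.

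| Transition | Rate |
|---|---|
| $S\to U$ (infection) | $\lambda+\sum_j\lambda_{ij}\mathbb 1\{j\text{ is in }U\}$ |
| $U\to Q$ (detection) | $s$ |
| $U\to S$ and $Q\to R$ (recovery) | $\mu$ |
| $R\to S$ (release) | $c$ |
| $R\to Q$ (infection in isolation) | $\lambda$ |

For $n=2$, this is the model of [1, Section VI]. A *graph with contact rate $\beta$* has $\lambda_{ij}=\beta$ on its edges and $\lambda_{ij}=0$ elsewhere. We drive the transitions by independent Poisson clocks, with one contact clock for each ordered pair of neighbors. A stay in $U$ is called an *episode*.

For $\lambda>0$, the chain is irreducible. Let $\pi_i$ be the stationary law of person $i$. For an importance factor $\theta\in[0,1]$, the tracking error (the average difference of [1]) and the prevalence are
$$\Delta=\frac1n\sum_i\big(\theta\pi_i(U)+(1-\theta)\pi_i(R)\big),\qquad \rho=\frac1n\sum_i\big(\pi_i(U)+\pi_i(Q)\big).$$
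Without contacts, they equal [1]
$$\Delta^0=\frac{\mu\lambda}{\mu+\lambda}\,\frac{\theta c+(1-\theta)s}{\mu c+\lambda s+cs},\qquad \rho^0=\frac{\lambda}{\lambda+\mu}.\tag{1}$$
Throughout, $K\subset(0,\infty)^3$ is a fixed compact set of values of $(s,c,\beta)$.

## III. Average Difference Analysis

We first show that the network affects $\Delta$ and $\rho$ through a single number.

**Theorem 1.** *On every finite network with $\lambda>0$, there is $\Gamma\in[1,1+\mu/\lambda]$ such that $\Delta=\Gamma\Delta^0$ and $\rho=\Gamma\rho^0$.*

**Proof.** Balancing the changes of $\hat x_i$ gives $s\pi_i(U)=c\pi_i(R)$. Balancing the flow at $R$ gives $(c+\lambda)\pi_i(R)=\mu\pi_i(Q)$. Hence, with $\rho_i=\pi_i(U)+\pi_i(Q)$,
$$\pi_i(U)=\frac{\mu c\,\rho_i}{\mu c+\lambda s+cs},\qquad \pi_i(R)=\frac{\mu s\,\rho_i}{\mu c+\lambda s+cs}.$$
This proves $\Delta/\Delta^0=\rho/\rho^0$. Balancing the changes of $x_i$ gives $\mu\rho_i\ge\lambda(1-\rho_i)$, so $\rho^0\le\rho\le1$. ∎

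Next, we relate $\Gamma$ to a single outbreak. Set $\lambda=0$, and start with one uniformly chosen person, the *seed*, in $U$ and everybody else in $S$. Let $Z$ be the total number of episodes, and let $\bar Z=\mathbb E[Z]$.

**Lemma 1.** *For a fixed finite graph and fixed $\mu$, we have $\Gamma\to\bar Z$ as $\lambda\to0$, uniformly on $K$.*

**Proof.** The chain leaves the all-$S$ state at rate $n\lambda$, through the infection of a uniform person. Let $\tau_\lambda$ be the mean duration of the resulting excursion, and let $a_\lambda$ be its mean infected person-time. The renewal-reward theorem gives $\rho=\lambda a_\lambda/(1+n\lambda\tau_\lambda)$.

The all-$S$ state is reachable from every state, also when $\lambda=0$. So $\tau_\lambda$ and $a_\lambda$ are obtained from nonsingular linear systems, and are jointly continuous in the rates. Each infection ends in one recovery, so $\mu a_0=\bar Z$. The claim follows. ∎

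When recovery is slow, an appreciable increase of $\bar Z$ with $s$ requires large components.

**Lemma 2.** *Suppose that every component has at most $m$ people and $\mu m^2\le s/2$. Let $\bar Z_0$ be the value of $\bar Z$ at $\mu=0$. Then $\bar Z_0$ is nonincreasing in $s$, and $|\bar Z-\bar Z_0|\le3\mu m^3/s$.*

**Proof.** At $\mu=0$, give person $i$ an episode of length $E_i/s$, where $E_i$ is a unit exponential. The people infected are those reachable from the seed by contacts made during these episodes. This set shrinks as $s$ grows.

For $\mu>0$, let $N$ count the recoveries that occur while somebody is in $U$. At such times, detections have rate at least $s$ and recoveries have rate at most $\mu m$. From any state, at most $m$ detections precede the next recovery. Hence $\mathbb P(N\ge i)\le q^i$, where $q=\mu m^2/s$. Under common clocks, the two outbreak sizes agree if $N=0$, and both are at most $m(N+1)$. Finally, $\mathbb E[m(N+1);N\ge1]\le3mq$. ∎

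## IV. Outbreaks on a Ring with a Valve

In this section, $\lambda=0$ and $\mu\to0$. We fix positive integers $k,d_1,d_2,d_3$. Constants may depend on these integers and on $K$, and all estimates are uniform on $K$. A probability is *negligible* if it is $O(\mu^a)$ for every $a$. We set
$$w=\lceil\log^2(1/\mu)\rceil,\quad L=\lceil\mu^{-3}\rceil,\quad t_1=\mu^{-1/2},\quad t_2=\mu^{-2},\quad t_3=\mu^{-4}.$$
A *window* is a subinterval of $[0,2t_3]$ of length $t_1$.

### A. The Network

The ring consists of $L$ groups of people, called *cells*, in cyclic order. Two people are neighbors if they are in the same cell or in adjacent cells. Cells $1,\dots,L-11$ have size $w$. The remaining eleven cells form the *valve*. From left to right, their sizes are
$$w,\ d_1,\ 1,\ d_1,\ w,\ 2k+1,\ d_2,\ w,\ d_3,\ k+1,\ w.$$
Cells of size $w$ are *wide*, and the other seven are *narrow*. A *junction* is a pair of adjacent narrow cells. The four junctions have sizes
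$$(p,q)=(d_1,1),\quad(1,d_1),\quad(2k+1,d_2),\quad(d_3,k+1).$$
With $r=s/\beta$, and with products over these four pairs, define
$$f=1-\prod\Big(1-\big(\tfrac r{r+q}\big)^p\Big),\qquad b=1-\prod\Big(1-\big(\tfrac r{r+p}\big)^q\Big),\qquad \varphi(r)=\frac12\Big(\frac bf+\frac fb\Big).\tag{2}$$
We will see that $f$ and $b$ are the limiting probabilities that the valve stops a wave moving right and left, respectively.

An *active period* of a cell is a maximal time interval during which the cell contains somebody in $U$. Those present at time $0$ are *roots*. Any other active period is started by an infection from an active period of an adjacent cell, which is its *parent*. We count an active period among its own descendants.

To count turns around the ring, we give each active period a *position* in $\mathbb Z$. A root has the index of its cell. A child has its parent's position plus or minus one, according to the direction of the infection. Thus, position $j$ belongs to cell $j$ modulo $L$.

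### B. The Infection Travels as a Short Pulse

**Lemma 3.** *There is an integer $\ell=w^{O(1)}$ such that, from any initial state, the following hold up to time $2t_3$, except with negligible probability.*

- **(G1)** *Every episode lasts at most $w$, and every infected person is back in $S$ within time $t_2$.*
- **(G2)** *At most $w+\sqrt w$ episodes of any one cell meet any one window.*
- **(G3)** *For every window and every $\ell$ consecutive cells, one of these cells has at most one active period starting in the window.*
- **(G4)** *A descendant whose position is at distance $m\ge w$ from its ancestor starts at least $m/(2w^3)$ later than that ancestor.*

**Proof.** By a union bound, it suffices to treat one location and one interval of a suitable time grid, since there are $\mu^{-O(1)}$ choices.

Except with negligible probability, each detection and release clock rings in every interval of length $w$, and each recovery clock rings in every interval of length $w/\mu$. This gives (G1).

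Two episodes of one person are separated by a recovery. The probability of more than $\sqrt w$ recoveries in a cell within time $2t_1$ is at most $(2w\sqrt\mu)^{\sqrt w}$. This gives (G2).

For (G3), fix an interval $I$ of length $2t_1$. When a cell first starts an active period in $I$, replace its internal clocks by a fresh independent set, and label one of its people in $U$ as member 1. This does not change the law of the process. Let $t_0=C\log w$ for a large constant $C$. Call the fresh set successful if, in its own time,

- no recovery clock rings in $[0,2t_1]$;
- the detection clock of member 1 does not ring in $[0,2t_0]$;
- every release clock rings in $[0,t_0]$;
- member 1 contacts every other member in $[t_0,2t_0]$.

Success has probability at least $w^{-C'}$ for some integer $C'$, independently across cells. On success, the whole cell is infected before this active period ends, and nobody in it recovers during the rest of $I$. So no second active period starts there in $I$. With $\ell=w^{C'+1}$, the probability of no success in $\ell$ given cells is at most $e^{-w}$.

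Finally, contacts cross a boundary between cells in a given direction at rate at most $\beta w^2$. The probability that $w$ given consecutive boundaries are crossed in order during a given interval of length $2w^{-2}$ is at most $(2\beta)^w/w!$. So every advance by $w$ positions takes time at least $w^{-2}$, which gives (G4). ∎

Let $\mathcal G$ be the event that (G1)–(G4) hold. On $\mathcal G$, properties (G1) and (G2) show that every active period starting before $t_3$ lasts at most $h=2w^2$.

**Lemma 4.** *There is $\Lambda=w^{O(1)}$ such that the following holds on $\mathcal G$. For every root and every $j\in\mathbb Z$, the descendants of that root at position $j$ that start before $t_3$ lie in one time interval of length $\Lambda$.*

**Proof.** We consider only active periods starting before $t_3$. A *line* is a sequence of them in which each is a child of the previous one. Let $N=(2w\ell+1)(3\ell+5)$.

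Take a line with between $N$ and $2N$ steps. Its start times lie in one window, because $2Nh\le t_1$. Call a position *quiet* if its cell has at most one active period starting in this window. By (G3), successive quiet positions are at most $\ell$ apart. The line visits each quiet position at most once, so it visits them in monotone order.

Before, between and after these visits, the line is confined to fewer than $\ell$ positions. By (G2), each such part contains at most $2w\ell$ active periods. The line therefore visits at least $3\ell+4$ quiet positions, and its displacement is at least $\ell+2$ in absolute value.

Adding or removing a step at one end changes the displacement by one. Hence, within any longer line, all sublines with between $N$ and $2N$ steps have displacements of the same sign. Every line with at least $N$ steps is a concatenation of such sublines. It follows that
$$\text{a line whose ends are at most }\ell+1\text{ positions apart has fewer than }N\text{ steps.}\tag{3}$$

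We now show that the start times at position $j$ lie in an interval of length $Nh$, by induction on the distance from the root. For distances up to $\ell+1$, this follows from (3).

Otherwise, suppose that $j$ is to the right of the root; the other case is symmetric. Every line from the root to $j$ passes through $j-\ell-1$. Its part from there on visits $j-\ell,\dots,j-1$ and has fewer than $N$ steps. By the induction hypothesis, the start times of all these parts lie in a common interval of length $2Nh$. By (G3), all these parts contain one common active period. Every descendant at $j$ starts within $Nh$ after that period starts, which completes the induction. We take $\Lambda=(N+1)h$. ∎

Since we need the mean of $Z$, we must also exclude rare but very long outbreaks. Let $\mathcal G'$ be the event that $\mathcal G$ holds and nobody is in $U$ at time $t_3$.

**Lemma 5.** *From any initial state, $\mathcal G'$ fails with negligible probability. For outbreaks from a single seed, $Z/(wL)$ is uniformly integrable as $\mu\to0$.*

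**Proof.** Let $z$ be the person in the single-person cell between the two cells of size $d_1$. Whenever $z$ is infected, the following has conditional probability at least some constant $p_0>0$: $z$ is detected before making any contact, and then stays in $Q$ for time $\Lambda$.

Fix a root. Consider this event each time its descendants first reach a new position of $z$ to the right of the root. Each trial is decided before the next begins, since the next one requires $z$ to be reinfected. On $\mathcal G$, Lemma 4 shows that after a successful trial, no descendant passes that position before $t_3$. The same holds on the left. Thus
$$\mathbb P\big(\mathcal G,\text{ and a descendant reaches distance }(i+1)L\text{ before }t_3\big)\le2(1-p_0)^i.\tag{4}$$

Take $i=w$ and sum over the at most $L$ roots. The sum is negligible. By Lemma 4, the descendants of a root first reach each position within $\Lambda$ of first reaching the preceding one. So, except with negligible probability, all active periods starting before $t_3$ end by time $(w+2)L\Lambda<t_3$. This proves the first claim.

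By the Markov property, the extinction time is dominated by $t_3$ times a geometric variable of mean $2$. The total contact rate is $\mu^{-O(1)}$, so $\mathbb E[Z^2]\le\mu^{-O(1)}$. The Cauchy–Schwarz inequality gives $\mathbb E[Z;(\mathcal G')^c]\to0$. On $\mathcal G'$, let $J$ be the interval of positions reached. Lemma 4 and (G2) give
$$Z\le(w+\sqrt w)|J|.\tag{5}$$
Together with (4), this proves the second claim. ∎

### C. The Mean Outbreak Size

**Lemma 6.** *On the ring, uniformly on $K$,*
$$\varphi(s/\beta)-o(1)\le\frac{\bar Z}{wL}\le\varphi(s/\beta)+1+o(1).$$

**Proof.** By Lemma 5, we may discard events of probability $o(1)$. We work on $\mathcal G'$, and take the seed's position $j_0$ to be uniform on $\{1,\dots,L-11\}$. Let $V_i$ be the copy of the valve at positions $iL-10,\dots,iL$.

Let $T_j$ be the first time at which position $j$ is reached, with $T_j=\infty$ outside $J$. These times increase away from $j_0$. Within $J$, adjacent ones differ by at most $\Lambda$.

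*Step 1: Contacts during first episodes.* A *site* is a pair $(v,j)$, where $v$ is a person in cell $j$ modulo $L$. Its episodes are the episodes of $v$ in active periods at position $j$. The site is *hit* if it has an episode.

For each site, we sample in advance and independently the duration, outcome and contacts of its first episode. This does not change the law of the process. For $|j-j'|\le1$, draw an arrow from $(v,j)$ to $(v',j')$ if the sampled episode includes a contact with $v'$.

The probability of no arrow from $p$ given sites to $q$ given sites at an adjacent position is $\big(\frac{s+\mu}{s+\mu+q\beta}\big)^p$. Call a valve *closed rightward* if one of its junctions has no arrow from left to right. Define *closed leftward* in the same way. These events have probabilities $f+o(1)$ and $b+o(1)$, and different valves are independent.

Within any fixed number of turns, the following hold with probability $1-o(1)$.

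- **(A1)** Every site receives an arrow from each adjacent wide position.
- **(A2)** From the seed, every site at $j_0$ is reachable by arrows ending at $j_0$. Likewise, from a narrow site adjacent to a wide position, every site of that position is reachable by arrows ending there.
- **(A3)** No narrow site has two episodes.

For (A1), there are $O(Lw)$ requirements, each failing with probability $e^{-\Omega(w)}$. For (A2), there are $O(1)$ starting sites. Each sends at least $\sqrt w$ arrows into the wide position with probability $1-o(1)$. The arrows of their targets then miss some other site there with probability at most $we^{-\Omega(\sqrt w)}$. For (A3), a second episode requires a recovery in that cell during $[T_j,T_j+\Lambda]$, which has probability $O(\mu\Lambda)$.

By (A3), the infection cannot cross a valve that is closed in its direction of travel.

*Step 2: When the infection advances.* Call $j\in J$ *clear* if
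$$T_{j'+mL}\notin[T_j-2t_2,\ T_j+\Lambda]\qquad\text{whenever }|j'-j|\le1\text{ and }m\ne0.$$
Suppose that $j$ is clear, $(v,j)$ is hit, and it has an arrow to $(v',j')$. The contact occurs at some $t\in[T_j,T_j+\Lambda]$, and $v'$ is not in $S$ just afterwards. By (G1), $v'$ was infected during $[t-t_2,t]$. By Lemma 4 and the definition of clear, that infection was at position $j'$. So $(v',j')$ is hit.

Combining this with (A1) and (A2) gives the following statement and its mirror image.

**(P)** If all reached positions $j\ge j_0$ are clear, then the infection reaches the first valve on the right that is closed rightward. It hits every wide site from $j_0$ up to that valve.

*Step 3: One valve is reached well before the other.* Let $\sigma=\min(T_0,T_{L-10})$. If $\sigma=\infty$, then every reached position is clear, which contradicts (P). Thus $\sigma<\infty$ with probability $1-o(1)$.

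Up to time $\sigma$, the outbreak has the law of an outbreak on an infinite chain of wide cells, seeded at $0$ and then shifted by $j_0$. Let $L_1=\lceil\mu^{-5/2}\rceil$. In a given outbreak on that chain, consider the first reached interval of $L-L_1$ positions, if there is one. It fits inside $[0,L-10]$ for at most $L_1$ shifts. Since $L_1=o(L)$, fewer than $L-L_1$ positions are reached by time $\sigma$, with probability $1-o(1)$.

Split this event into $E^-$, where $\sigma=T_0<\infty$, and $E^+$, where $\sigma=T_{L-10}<\infty$. By reflection, each has probability $1/2+o(1)$. Both are independent of the sampled episodes of narrow sites. On $E^-$, property (G4) and $L_1/w^3\gg t_2$ give
$$T_{L-11}>T_0+3t_2.\tag{6}$$
We work on $E^-$ in the next two steps.

*Step 4: If $V_0$ is closed leftward, one wave circulates.* Here $J\subset[-10,\infty)$. We claim that $T_{i'}>T_i+2t_2$ whenever $i,i'\in J$ and $i'\ge i+L-1$. For $i\ge j_0$, this follows from (G4). For $i<j_0$, we have $T_i\le T_0+10\Lambda$ and $i'\ge L-11$, so it follows from (6).

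Every reached position is therefore clear. Let $Y\ge1$ be the first index for which $V_Y$ is closed rightward. By (P), (A3) and (5),
$$Z=(Y+o(1))\,wL.\tag{7}$$
The variable $Y$ is geometric with mean $1/f+o(1)$, and it is independent of $E^-$ and $V_0$. Since $Y$ is tight, it is enough to have (A1)–(A3) for each fixed number of turns.

*Step 5: If $V_0$ is not closed leftward, the waves extinguish each other.* We claim that $|J|<L+\ell$. Suppose not, and write $J=[j_-,j_+]$. Then $O=[j_-+L,j_+]$ has at least $\ell$ elements. For $j\in O$, let $\delta_j=T_j-T_{j-L}$.

If $|\delta_j|\le t_1/2$ for some $j$, take $\ell$ consecutive elements of $O$ that include $j$. Each of the corresponding cells starts two active periods within a common interval of length $t_1/2+2\ell\Lambda\le t_1$. This contradicts (G3). So $|\delta_j|>t_1/2$ throughout $O$. Adjacent values differ by at most $2\Lambda$, so the sign is constant.

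Suppose that the sign is positive. We check that every reached $j\le j_0$ is clear. Let $|j'-j|\le1$, and suppose that $j'+mL$ is reached.

- If $m<0$, then (G4) gives $T_{j'+mL}>T_j+\Lambda$.
- If $m>0$, then $T_{j'+mL}\ge T_{j'+L}>T_j+t_1/2-\Lambda$. The last inequality uses $\delta_{j'+L}$ when $j'\ge j_-$, and $\delta_{j+L}$ when $j'=j_--1$.

By (P), the infection passes $V_0$ and reaches $j_0-L$. But then $\delta_{j_0}=-T_{j_0-L}<0$, a contradiction.

Suppose that the sign is negative. The mirror argument shows that every reached $j\ge j_0$ is clear, so (P) gives $j_+\ge L-10$. Then $j=\min(j_+,L)$ lies in $O$, and (6) gives $T_j>T_0+10\Lambda\ge T_{j-L}$. This is again a contradiction.

The claim follows, and (5) gives $Z\le(1+o(1))wL$ in this case.

*Step 6: Taking expectations.* By (7) and uniform integrability, Step 4 contributes $b/(2f)+o(1)$ to $\bar Z/(wL)$. Step 5 contributes between $0$ and $1/2+o(1)$. On $E^+$, the same holds with $f$ and $b$ exchanged. Adding these contributions proves the lemma. ∎

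## V. Average Difference with a Prescribed Dependence on the Test Rate

We now tune each ring to one test rate, and combine the rings.

**Theorem 2.** *Let $K\subset(0,\infty)^3$ be compact, let $g:(0,\infty)\to[1,\infty)$ be continuous, and let $\varepsilon>0$. For every sufficiently small $\mu>0$, there are a finite simple graph and $\lambda_0>0$ such that*
$$|\bar Z-g(s/\beta)|\le\varepsilon,\qquad \Big|\frac{\Delta}{\Delta^0}-g(s/\beta)\Big|=\Big|\frac{\rho}{\rho^0}-g(s/\beta)\Big|\le\varepsilon$$
*for all $(s,c,\beta)\in K$ and all $0<\lambda<\lambda_0$. The graph has maximum degree $O(\log^2(1/\mu))$, and each component has $O(\mu^{-3}\log^2(1/\mu))$ people.*

**Proof.** All limits below are uniform in $r=s/\beta$ over its compact range. Fix $k$, a point $r_0>0$ and an integer $M$. For small $\eta>0$, choose
$$d_1=\lceil r_0/\eta\rceil,\qquad d_2=\lceil r_0\eta^{-1/(2k+1)}\rceil,\qquad d_3=\lceil r_0(M\eta)^{-1/(k+1)}\rceil.$$
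In (2), every power whose exponent is $d_1$, $d_2$ or $d_3$ is $o(\eta)$. With $x=r/r_0$, the other powers give
$$f/\eta\to x+x^{2k+1},\qquad b/\eta\to x+Mx^{k+1}$$
as $\eta\to0$. Therefore
$$\lim_{M\to\infty}\lim_{\eta\to0}\frac{4\varphi(r)}M=\frac{2x^k}{1+x^{2k}}=\operatorname{sech}\Big(k\log\frac r{r_0}\Big).\tag{8}$$

The functions $(k/\pi)\operatorname{sech}(ky)$ are probability densities that concentrate at $0$ as $k\to\infty$. Extend $g(e^y)-1$ from the relevant compact range to a nonnegative continuous function of compact support. Convolving with these densities and taking Riemann sums, we obtain $k$, finitely many points $r_i$, and rational $\alpha_i\ge0$ such that
$$\Big|g(r)-1-\sum_i\alpha_i\operatorname{sech}\Big(k\log\frac r{r_i}\Big)\Big|\le\frac\varepsilon8.$$
Set $p_i=4\alpha_i/M$. By (8), taking $M$ large and then $\eta$ small gives valves whose functions $\varphi_i$ satisfy
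$$\Big|g-1-\sum_ip_i\varphi_i\Big|\le\frac\varepsilon4,\qquad\sum_ip_i\le\frac\varepsilon8.$$

These valves do not depend on $\mu$. For small $\mu$, take a disjoint union in which a fraction $p_i/(wL)$ of the people belong to rings with valve $i$, and the remaining people have no contacts. This is possible because the fractions are rational. If $\bar Z_i$ is the mean outbreak size on ring $i$, then
$$\bar Z=1+\sum_ip_i\,\frac{\bar Z_i-1}{wL}.$$
By Lemma 6, this is within $\varepsilon/2$ of $g$ for all sufficiently small $\mu$. Lemma 1 and Theorem 1 complete the proof. ∎

The condition $g\ge1$ cannot be relaxed, by Theorem 1. It disappears if we allow a constant scale factor.

**Corollary 1.** *Fix $\beta>0$, $\theta$ and $\varepsilon>0$. Let $\psi(s)$ and $c(s)$ be positive continuous functions on $[s_0,s_1]\subset(0,\infty)$. There is $\kappa>0$ with the following property. For every sufficiently small $\mu$, there is a finite graph on which, for all sufficiently small $\lambda>0$,*
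$$\Big|\frac{\Delta(s,c(s))}{\kappa\lambda\psi(s)}-1\Big|\le\varepsilon\qquad\text{for all }s\in[s_0,s_1].$$

**Proof.** By (1), $\Delta^0/\lambda$ tends uniformly to $\theta/s+(1-\theta)/c(s)$ as $\lambda\to0$ and then $\mu\to0$. Apply Theorem 2 with $g(s/\beta)$ equal to $\kappa\psi(s)$ divided by this limit, where $\kappa$ is large enough that $g\ge1$. ∎

The corollary covers a fixed release rate $c$, as well as the choice $s=c=C/(2n)$ for a total test rate $C$, which [1] uses for $n=2$. In both cases, the error can rise by any prescribed factor as testing increases, or rise and fall any prescribed number of times.

## VI. Survival of the Infection on Infinite Networks

In this section, we show that the test rate can switch an epidemic on and off in any prescribed finite pattern. We join copies of a finite graph along a tree, as in [10]. The links are weak, so that the threshold is governed by the household reproduction number of [13].

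**Theorem 3.** *Let $K\subset(0,\infty)^3$ be compact, let $A,B\subset(0,\infty)$ be disjoint and compact, and let $\lambda=0$. For every sufficiently small $\mu$, there are $\delta>0$ and an infinite connected network of bounded degree, with contact rates $\beta$ and $\delta\beta$, such that the following holds for all $(s,c,\beta)\in K$. An outbreak from any single seed dies out almost surely if $s/\beta\in A$, and survives forever with positive probability if $s/\beta\in B$.*

**Proof.** For large $\kappa$, there is a continuous $g\ge1$ with $g(r)=\kappa r/2$ on $A$ and $g(r)=2\kappa r$ on $B$. For small $\mu$, Theorem 2 gives a graph $H$, with $m$ people, for which
$$\mathcal R=\frac{\beta\bar Z}{\kappa(s+\mu)}$$
is at most $2/3$ when $s/\beta\in A$ and at least $3/2$ when $s/\beta\in B$. Place a copy of $H$ at each vertex of the $D$-regular tree. Join every two people in adjacent copies with rate $\beta/(\kappa Dm)$.

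Call a copy *idle* if everybody in it is in $S$, and *busy* otherwise. For a copy in state $y$, let $u(y)$ be its number of people in $U$. If the copy evolves alone, let $F(y)$ be its expected future person-time in $U$, and let $F'(y)$ be its expected time to become idle. The internal transitions of a busy copy give $F$ drift $-u$ and $F'$ drift $-1$.

Let $W_\pm$ be the sum of $F\pm\varepsilon F'$ over all copies, and let $N$ be the number of busy copies. A person in $U$ infects each adjacent idle copy at rate $\beta/(\kappa D)$, at a uniform member. Such an infection raises $W_\pm$ by $\bar Z/(s+\mu)+O(\varepsilon)$ on average. The busy copies span a forest, so fewer than $N$ pairs of them are adjacent. The drift of $W_\pm$ is therefore
$$\sum_{\text{busy copies}}\big((\mathcal R-1+O(\varepsilon))\,u\mp\varepsilon\big)+O(N/D).$$
The implied constants do not depend on $\varepsilon\le1$ or $D$. We choose $\varepsilon$ small and then $D$ large. The jumps of $W_\pm$ are bounded and the total jump rate is $O(N)$, so the process does not explode.

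If $s/\beta\in A$, then $W_+\ge0$ has drift at most $-\varepsilon N/2$. Hence all copies become idle in finite expected time.

If $s/\beta\in B$, then $W_-$ has drift at least $\varepsilon N/2$. So $e^{-\gamma W_-}$ is a nonnegative local supermartingale for small $\gamma>0$. Its initial value is below $1$ when $\varepsilon$ is small, and it equals $1$ when all copies are idle. Thus, that state is reached with probability less than $1$. It would be reached almost surely if the infection died out, so the infection survives with positive probability. ∎

## VII. Numerical Example

We evaluate (2) for the valve with $k=2$ and $(d_1,d_2,d_3)=(10^8,400,100)$. These are values of the limiting formula, not simulation results. For $s=c$, Theorem 1 and Lemmas 1 and 6 show that the limiting error on the ring is proportional to a quantity between $\varphi(r)/r$ and $(\varphi(r)+1)/r$.

| $r=s/\beta$ | 1 | 2 | 4 | 8 | 16 | 32 |
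|---|---|---|---|---|---|---|
| $\varphi(r)$ | 49 | 189 | 710 | 2452 | 4710 | 54 |
| $\varphi(r)/r$ | 49 | 94 | 178 | 306 | 294 | 1.7 |

Testing eight times as often as at $r=1$ multiplies the prevalence by about 50 and the tracking error by about 6. At $r=32$, the valve also stops the circulating wave much more often, and both quantities fall.

## VIII. Conclusion and Discussion

We extended the dependent infection model of [1] to arbitrary contact networks. The error formula for independent people is a lower bound on every finite network. With sufficiently slow recovery and sufficiently rare outside infections, the ratio to this bound can approximate any continuous function $g\ge1$ on a compact range of test rates. A guarantee that more testing improves tracking must therefore restrict the network or the rates.

Our networks are designed for this purpose, and we make no claim about typical contact networks or realistic rates. The recovery rate must be small in a way that depends on $g$ and on the tolerance. Whether every curve can be approximated at one fixed recovery rate remains open. By Lemma 2, approximating a strictly increasing $g$ to a small fixed tolerance as $\lambda\to0$ requires components of order at least $\mu^{-1/3}$, while ours have order $\mu^{-3}\log^2(1/\mu)$. Finding the correct exponent is another open problem. Finally, our construction relies on long cycles, and it is natural to ask which curves trees can produce.
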